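# How far $\ell_q$-optimization thresholds can be lifted

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact recovery of $k$-sparse vectors in $\mathbb R^n$ from $m$ noiseless linear equations by global $\ell_q$ minimization. Stojnic lifted the lower bounds on its thresholds for Gaussian matrices. At any fixed $q>0$, however, those matrices miss the ideal $\ell_0$ thresholds by a factor that diverges as $m/n\to0$. We ask how far the thresholds can be lifted by choosing the matrix, without knowledge of the support.

Let $q$ be below a small absolute constant and let $k$ be large. We construct random matrices with $(1+O(q\log\frac1q))k$ rows that recover any one given vector with high probability, provided $n\le2^k$. With $(2+O(q\log\frac1q))k$ rows they recover all vectors on any one given support. Neither count depends on $n$. Conversely, on a random support every matrix needs $(1+cq)k$ rows for the first task when $n\ge2k$, and $(2+cq^2)k$ rows for the second when $n\ge3k$. The smallest possible gap to the ideal weak threshold is thus determined up to a factor $\log\frac1q$, uniformly in $m/n\le\frac12$.

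**Index Terms:** under-determined linear systems; sparse solutions; $\ell_q$-minimization; matrix design.

## 1 Introduction

Consider a linear system
$$Az=Ax,\tag{1}$$
where $A$ is an $m\times n$ matrix and the unknown $x$ is $k$-sparse, meaning that it has at most $k$ nonzero entries. We are mainly interested in the linear regime $m=\alpha n$, $k=\beta n$. A probability is called *overwhelming* if it is exponentially close to one in $n$.

If we could search for the sparsest solution of (1), a generic matrix would need $k+1$ rows to identify one given $x$. It would need $2k$ rows to identify all $x$ on a given support, or all $k$-sparse $x$. We call $\beta=\alpha$ and $\beta=\alpha/2$ the *ideal* thresholds.

The usual convex substitute for this search is $\ell_1$ minimization [3, 4]. For Gaussian matrices and small $\alpha$, its thresholds have order $\alpha/\log(1/\alpha)$ [5], far below the ideal ones. This motivates the nonconvex relaxations to which we now turn.

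## 2 $\ell_q$-minimization

For $0<q\le1$ consider
$$\min\ \|z\|_q^q\quad\text{subject to}\quad Az=Ax.\tag{2}$$
We say that $x$ is *recovered* if it is the unique global minimizer. As in [1], we do not address the cost of solving (2).

An *ensemble* is a sequence of random matrices whose laws are invariant under permutations of the columns. A deterministic matrix becomes an ensemble when its columns are shuffled, which amounts to using a random support. The thresholds of an ensemble are the suprema of those $\beta$ for which the following hold with overwhelming probability.

- **Weak:** any one $k$-sparse vector, fixed in advance, is recovered.
- **Sectional:** all vectors supported in a fixed set of size $k$ are recovered.
- **Strong:** all $k$-sparse vectors are recovered.

Stojnic [1, 2] gave lower bounds on the three Gaussian thresholds. In [1] he also derived that the lifted sectional and strong bounds tend to $\alpha/2$ as $q\to0$ with $\alpha$ fixed. Chartrand and Staneva [6] showed that $C_1(q)k+qC_2(q)k\log(n/k)$ Gaussian rows suffice. Wang, Xu and Tang [7] found sharp thresholds as $\alpha\to1$, and Zheng et al. [8] studied the problem by the replica method. Foucart, Pajor, Rauhut and Ullrich [9] proved that strong recovery needs order $qk\log(n/k)$ rows for every matrix.

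Designed matrices are known to avoid the logarithm when the decoder is designed with them. Examples are spatial coupling with message passing [10, 11] and hashing with peeling [12]. Here the decoder is fixed to be (2).

Let $\bar\beta_{weak}$ and $\bar\beta_{sec}$ be the suprema of the weak and sectional thresholds over all ensembles. We prove that there are absolute constants $c,C,q_0>0$ such that, **for all $0<q\le q_0$ and all $0<\alpha\le\frac12$,**
$$1+cq\ \le\ \frac{\alpha}{\bar\beta_{weak}}\ \le\ 1+Cq\log\frac1q,\tag{3}$$
$$2+cq^2\ \le\ \frac{\alpha}{\bar\beta_{sec}}\ \le\ 2+Cq\log\frac1q.\tag{4}$$

For Gaussian matrices, both ratios are at least $cq\log(1/\alpha)$ when $\alpha$ is small (Section 5.4). So at each fixed $q\le q_0$, a change of matrix improves on [1], and on any possible Gaussian bound, by an unbounded factor. It brings the thresholds within a relative distance $O(q\log\frac1q)$ of the ideal ones. No matrix reaches them.

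The construction groups the columns into tight clusters. Clustered vertices were used for centrally symmetric polytopes by Barvinok, Lee and Novik [13], and measuring two linear statistics per bucket is familiar from hashing schemes such as [12]. Our clusters are thin Cantor sets. They are so thin that moving a coefficient within its cluster gives a competitor in (2) almost no additional freedom.

Section 3 develops the construction for the sectional threshold and proves (4). Section 4 recalls why the strong threshold behaves differently. Section 5 adapts the construction to the weak threshold and proves (3). Section 6 lists what remains open. Throughout, $c$ and $C$ denote positive absolute constants.

## 3 Lifting the sectional threshold

### 3.1 Sectional threshold preliminaries

We need two known facts.

**Theorem 1** (null space property [14]). *All vectors supported in $S$ are recovered if and only if $\|w_S\|_q^q<\|w_{S^c}\|_q^q$ for every nonzero $w\in\ker A$.*

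**Lemma 1.** *Let $0<\gamma<1$ and $1\le t\le M$. There is a matrix $B$ with $M$ columns and at most $Ct\gamma^{-2}\log(eM/t)$ rows such that $\|u_I\|_q^q\le\gamma\|u\|_q^q$ whenever $u\in\ker B$, $|I|\le t$ and $0<q\le1$.*

*Proof.* By the Kashin–Garnaev–Gluskin theorem [15], for each $p<M$ some $p\times M$ matrix satisfies $\|u\|_2\le C\sqrt{\log(eM/p)/p}\,\|u\|_1$ on its kernel. Since $\|u_I\|_1\le\sqrt t\|u\|_2$, this settles $q=1$. If the required $p$ is at least $M$, we use the identity.

We pass to $q<1$ as in [14]. Let $u\neq0$, let $I$ index its largest entries, and let $a$ be the least of their moduli. Then $a>0$ because $\gamma<1$. We have $|u_i|^q\le a^{q-1}|u_i|$ on $I$, and the reverse inequality off $I$. So the share of $I$ in $\|u\|_q^q$ is at most its share in $\|u\|_1$. ∎

### 3.2 The matrix

Let $q\le q_0$ and $k\ge1/q$. We take $r=2$ in this section and $r=1$ in Section 5. Set
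$$L=\log\tfrac1q,\quad b=64,\quad \rho=2^{-1/q},\quad \eta=q^{1/q},\quad K=\lceil q^{-8}\rceil,\quad N=Kk,$$
$$m_0=\lceil(r+C_*qL)k\rceil .$$
The absolute constant $C_*$ is chosen in Lemma 5. After that, $q_0$ is taken small enough for all the estimates below. In particular $k\le m_0\le3k$. Note that $\rho^q=\frac12$ and $\eta^q=q$.

Take $N$ rooted $b$-ary trees of depth $h$, where $h\ge1$ is the least integer with $Nb^h\ge n$. The roots form level $0$. Place the $n$ column indices on distinct leaves, uniformly at random. We write $j\in v$ if column $j$ lies below the node $v$ or at it.

Let $\omega_1,\dots,\omega_h\in\{0,\dots,b-1\}$ be the digits of the path to $j$. For a node $v\ni j$ at level $l$, put
$$\tau_j^v=\frac1{2b}\sum_{p=l+1}^h\rho^{\,p-l-1}\omega_p\in[0,1].$$
Suppose $v'$ lies $d\ge1$ levels below $v$. For some $a=a(v,v')\in[0,1]$,
$$\tau^v_j=a+\rho^d\tau_j^{v'}\quad(j\in v'),\qquad\quad|\tau^v_i-\tau^v_j|\ge\rho^d\quad(i\in v',\ j\in v\setminus v').\tag{5}$$
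For the inequality, the first differing digit gives a distance of at least $\rho^{d-1}/(4b)$, and $\rho\le1/(4b)$.

For $w\in\mathbb R^n$ define
$$\mu_v^0=\sum_{j\in v}w_j,\qquad\mu_v^1=\sum_{j\in v}\tau_j^vw_j,\qquad[\mu_v]=|\mu^0_v|^q+|\mu^1_v|^q .$$
Put $\kappa_l=6\cdot2^lk/(Kb^l)$. The vector $Aw$ consists of two kinds of measurements.

1. **Roots.** Apply an $m_0\times2N$ standard Gaussian matrix $G$, independent of the placement, to the vector $(\mu_c^0,\eta\mu_c^1)_{c\text{ root}}$.
2. **Deeper levels.** For each $1\le l\le h$ with $\kappa_{l-1}\ge1$, take the matrix of Lemma 1 with $M=Nb^l$, $t=b\kappa_{l-1}$ and $\gamma=q^34^{-l}$. Apply it to $(\mu^0_v)_v$ and to $(\mu^1_v)_v$, where $v$ ranges over level $l$.

The second kind uses at most
$$C\frac kKq^{-6}\sum_{l\ge1}2^{-l}(L+l)\le qk$$
rows. Hence $A$ has at most $(r+CqL)k$ rows. Its law is invariant under permutations of the columns.

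Fix a set $S$ of size $k$. Call a node *crowded* if it holds at least two elements of $S$. We will work on the event that
$$\text{for every } l,\text{ at most }\kappa_l\text{ nodes of level } l\text{ are crowded.}\tag{6}$$

To estimate its probability, place the elements of $S$ one at a time. Each lands in an already occupied node of level $l$ with conditional probability at most $k/(Nb^l)$. So the probability of at least $a$ such landings is at most $(ek/(Kb^la))^a$. Taking $a=\lfloor\kappa_l\rfloor+1$ shows that (6) fails with probability at most
$$\sum_{l<h}2^{-(l+1)\max(1,\kappa_l)}.\tag{7}$$
For fixed $q$, this tends to zero as $k\to\infty$, uniformly in $n$, by dominated convergence. It is exponentially small in $k$ when $n/k$ is bounded, because $h$ is then bounded.

### 3.3 Lower-bounding the excess cost

Let $x$ be supported in $S$, let $w\in\ker A$, and put $z=x+w$. We want to show that the excess cost
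$$\Gamma=\|z\|_q^q-\|x\|_q^q$$
is positive when $w\ne0$. We repeatedly use $|a+a'|^q\le|a|^q+|a'|^q$.

A *cell* is a node that is not crowded and is either a root or the child of a crowded node. The cells partition the columns. Thus $\Gamma=\sum_v\Gamma_v$, where $\Gamma_v$ is the contribution of the cell $v$. A cell is *occupied* if it holds an element of $S$, and *empty* otherwise.

For an occupied cell $v$ with support element $i$, write $\tau_j=\tau_j^v$ and let $j^*\in v$ maximize $|z_j|$. Define
$$u_v=\mu_v^0=\sum_{j\in v}z_j-x_i,\qquad u_v'=\mu_v^1-\tau_i\mu_v^0=\sum_{j\in v}(\tau_j-\tau_i)z_j,\qquad Z_v=\sum_{j\in v}|z_j|,$$
$$R_v=\sum_{j\in v,\ j\ne j^*}|z_j|^q,\qquad D_v=\sum_{j\in v}|(\tau_j-\tau_i)w_j|^q,\qquad\Delta_v=|x_i|^q-Z_v^q .$$
For an empty cell set $R_v=D_v=\Gamma_v=\sum_{j\in v}|w_j|^q$, and note that $[\mu_v]\le2R_v$.

**Lemma 2.** *An occupied cell satisfies*
$$\Gamma_v\ge(1-q)R_v-\Delta_v,\qquad\Delta_v\le|u_v|^q,\qquad D_v\le2R_v+|u_v'|^q.\tag{8}$$
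*In addition:*

- *(a) If $Z_v\ge|x_i|/2$, then $\Delta_v\le q|u_v|^q$.*
- *(b) If $Z_v<|x_i|/2$, then $|u_v'|\le|u_v|$ and $\Delta_v\le(1+q)|u_v|^q-Z_v^q$.*

*Proof.* If $Z_v>0$, concavity gives
$$Z_v^q\le|z_{j^*}|^q+q|z_{j^*}|^{q-1}\sum_{j\neq j^*}|z_j|\le|z_{j^*}|^q+qR_v.$$
This proves the first bound, which is trivial if $Z_v=0$. The second follows from $|x_i|\le Z_v+|u_v|$. For the third, $w_j=z_j$ when $j\ne i$, and $|(\tau_{j^*}-\tau_i)z_{j^*}|^q\le|u'_v|^q+R_v$.

In (a) we may assume $Z_v<|x_i|$. Then $|x_i|-Z_v\le\min(Z_v,|u_v|)$, so
$$\Delta_v\le qZ_v^{q-1}(|x_i|-Z_v)\le q|u_v|^q.$$
In (b) we have $|u_v|>|x_i|/2>Z_v\ge|u_v'|$, and $2^q\le1+q$. ∎

Let $Q=\sum_v(D_v+[\mu_v])$, summed over all cells. Write $Q=Q_0+Q_+$ and $\Gamma=\Gamma_0+\Gamma_+$, where the index $0$ collects the cells that are roots. If $Q=0$, then $w$ vanishes off $S$ by (5). It then vanishes on $S$ too, since $\mu_v^0=0$ for each cell. So $Q>0$ whenever $w\neq0$.

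We first deal with the cells that are not roots.

**Lemma 3.** *On the event (6), $\Gamma_+\ge\frac14Q_+-18q^3Q$.*

*Proof.* Fix a cell $v$, and consider its descendants $v'$ at relative depth $d\ge1$. By (5), those that miss $S$ have $\sum[\mu_{v'}]\le2\cdot2^dD_v$. If $v'$ holds the support element $i$, then (5) gives
$$|\mu_{v'}^0|^q\le[\mu_v]+\sum_{j\in v\setminus v'}|w_j|^q\le[\mu_v]+2^dD_v,\qquad|\mu_{v'}^1-\tau_i^{v'}\mu_{v'}^0|^q\le2^dD_v .$$
Altogether, $\sum_{v'}[\mu_{v'}]\le6\cdot2^d(D_v+[\mu_v])$. This also holds for $d=0$.

A crowded node $v'$ is a disjoint union of cells $v$, and (5) gives $[\mu_{v'}]\le2\sum_v[\mu_v]$ for that union. Consequently
$$\sum_{v'\text{ at level }l}[\mu_{v'}]\le6\cdot2^lQ.$$

Level $l\ge1$ has at most $b\kappa_{l-1}$ cells, and it has none if $\kappa_{l-1}<1$. Let $M_+$ be the sum of $[\mu_v]$ over the cells that are not roots. The second kind of measurements vanishes on $w$, so Lemma 1 yields
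$$M_+\le\sum_{l\ge1}q^34^{-l}\cdot6\cdot2^lQ=6q^3Q.$$

Finally, (8) and $|u'_v|^q\le[\mu_v]$ show that every cell has $\Gamma_v\ge\frac14D_v-2[\mu_v]$. Summing gives $\Gamma_+\ge\frac14Q_+-3M_+$. ∎

We turn to the roots. Define $y\in\mathbb R^{2N}$ by giving each root $c$ two coordinates. They are $(u_c,\eta u_c')$ if $c$ is an occupied cell, and $(\mu_c^0,\eta\mu_c^1)$ otherwise. The root measurements say that
$$GTy=0.$$
Here $T$ is block diagonal, and each block is a $2\times2$ shear or the identity. It depends only on $S$ and the placement, and $\|T\|,\|T^{-1}\|\le2$. Put $s=\|y\|_2/\sqrt{2N}$.

The next lemma says that nearly $m_0$ coordinates of $y$ stay away from any prescribed thin sets. In this section the sets will all be $\{0\}$. The general form is needed in Section 5.

Let $\theta=2^{-\lceil1/q\rceil}$, so that $\rho/2\le\theta\le\rho$. Call finite sets $\Lambda_1,\dots,\Lambda_{2N}\subset\mathbb R$, each containing $0$, *admissible* if the following hold.

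- At most $2k$ of them differ from $\{0\}$.
- Together they have at most $2^{k+1}$ nonzero points.
- For every $a$ and every $\sigma>0$, the set $(\Lambda_a/\sigma)\cap[-2/\theta,2/\theta]$ is covered by $b^4$ intervals of length $\theta$.

Define
$$\varphi_a=\min\{s,\operatorname{dist}(y_a,\Lambda_a)\}^q.$$

**Lemma 4.** *Fix $T$ and an admissible family. With probability at least $1-2e^{-k}$ over $G$, every $y\in\ker GT$ satisfies*
$$\sum_a\varphi_a\ge(1-CqL)\,m_0s^q.\tag{9}$$
*The constant $C$ does not depend on $C_*$.*

*Proof.* We combine a net with the Gaussian small-ball estimate.

*Discretizing the sets.* For each power of two $\sigma$, choose a set $\Lambda_a(\sigma)\ni0$ of size at most $b^4+1$ that comes within $\theta$ of every point of $(\Lambda_a/\sigma)\cap[-2/\theta,2/\theta]$. Choose $\{0\}$ if $\Lambda_a/\sigma$ has no point with modulus in $[\theta,2/\theta]$. A given nonzero point falls in this range for at most $C/q$ values of $\sigma$. So at most $C2^k/q$ different families $(\Lambda_a(\sigma))_a$ occur.

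*The data of a vector.* Given $y\ne0$, choose $\sigma$ with $\sigma\le s<2\sigma$ and put $Y=y/\sigma$. Then $2N\le\|Y\|_2^2<8N$. Let $\lambda_a$ be a point of $\Lambda_a(\sigma)$ nearest to $Y_a$, and put $e_a=Y_a-\lambda_a$. Thus $|e_a|\le|Y_a|$.

Let $t_a$ be the least power of two that is at least $\min\{1,\max(\theta,|e_a|)\}$. Let $J$ index $m_0$ largest values of $t_a$, and put $t=\min_{a\in J}t_a$. The number of possible data $(\lambda,J,(t_a)_{a\in J})$ is at most
$$\frac{C2^k}q\,(b^4+1)^{2k}\,(2eK)^{m_0}\,(C/q)^{m_0}\le e^{CLm_0}.$$

*The union bound.* Fix data with $t\le\frac12$. Round each $e_a$, $a\in J$, toward zero to a multiple $\hat e_a$ of $t$. Put $\hat e_a=0$ off $J$ and $\hat Y=\lambda+\hat e$. Since $|e_a|\le t$ off $J$,
$$\|Y-\hat Y\|_2\le t\sqrt{2N},\qquad\|\hat Y\|_2\ge\tfrac12\sqrt{2N}.$$
The vector $(\hat e_a/t_a)_{a\in J}$ has squared norm at most $m_0+8N$. It lies in a rectangular lattice with side lengths $t/t_a\le1$. Comparing volumes, there are at most $(C\sqrt K)^{m_0}\prod_{a\in J}(t_a/t)$ possible vectors $\hat Y$.

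Except with probability $e^{-N}$, we have $\|G\|\le3\sqrt{2N}$. In that case $GTY=0$ forces $\|GT\hat Y\|_2\le12tN$. For a fixed $\hat Y$, the vector $GT\hat Y$ has independent centered Gaussian entries of variance at least $N/8$. So this last inequality has probability at most $(Ct\sqrt K)^{m_0}$.

The fixed data therefore contribute probability at most $(CK)^{m_0}\prod_{a\in J}t_a$. Sum over all data with $\prod_{a\in J}t_a\le e^{-C_1Lm_0}$, where $C_1$ is a large absolute constant. With probability at least $1-2e^{-k}$, every nonzero $y\in\ker GT$ then satisfies
$$\sum_{a\in J}\log(1/t_a)\le C_1Lm_0.\tag{10}$$
When $t=1$, (10) holds trivially.

*Deducing (9).* Remove from $J$ the indices with $t_a\le4\theta$. By (10) there are at most $CqLm_0$ of them. Remove also those with $|Y_a|>1/\theta$, of which there are at most $8N\theta^2\le qk$.

Each remaining index has $|e_a|>t_a/2$ and $t_a\ge8\theta$. Hence $\operatorname{dist}(Y_a,\Lambda_a/\sigma)\ge t_a/4$, and
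$$\varphi_a\ge s^q(t_a/8)^q\ge s^q\bigl(1-q\log(8/t_a)\bigr).$$
Summing and using (10) proves (9). ∎

For an occupied root cell $c$, let $\varphi_c$ and $\varphi_c'$ denote the values of $\varphi$ at its two coordinates. Put
$$U_c=\max\{s,|u_c|,\eta|u'_c|\}^q.$$
Recovery now reduces to one inequality per root.

**Lemma 5.** *Assume (6) and (9). Suppose that every occupied root cell satisfies*
$$\varphi_c+\varphi_c'+\Delta_c\le(r+2q)U_c+2qR_c.\tag{11}$$
*Then $\Gamma>0$ unless $w=0$.*

*Proof.* There are at most $k$ occupied roots. Hölder's inequality and $\|y\|_2^2=2Kks^2$ give
$$\sum_cU_c\le(1+2K)^{q/2}ks^q\le(1+CqL)ks^q\le2ks^q.$$
Let $R$ be the sum of $R_c$ over all root cells, and let $\Delta$ be the sum of $\Delta_c$ over the occupied ones. By (8), $\Delta\le2ks^q$.

An empty root contributes at most $(1+q)R_c$ to $\sum_a\varphi_a$. The crowded roots contribute at most $2\kappa_0s^q\le qks^q$ in total. So (9) and (11) give
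$$(1-CqL)m_0s^q+\Delta\le(r+CqL)ks^q+(1+2q)R.$$
For a sufficiently large absolute $C_*$, it follows that
$$(1+2q)R\ge\Delta+20qks^q.$$
Multiply by $1-4q$ and use $(1-4q)(1+2q)\le1-2q$. Together with (8), this yields
$$\Gamma_0\ge(1-q)R-\Delta\ge qR-4q\Delta+10qks^q\ge qR+2qks^q.$$

On the other hand, $|u_c'|^q\le U_c/q$. By (8), an occupied root cell has
$$D_c+[\mu_c]\le2R_c+2|u_c|^q+2|u_c'|^q\le2R_c+4U_c/q.$$
An empty one has $D_c+[\mu_c]\le3R_c$. Thus $Q_0\le3R+8ks^q/q$, and therefore $\Gamma_0\ge\frac14q^2Q_0$.

Adding Lemma 3 gives $\Gamma\ge(\frac14q^2-18q^3)Q$, which is positive for $w\ne0$. ∎

**Theorem 2** (Sectional threshold: construction). *Fix $0<q\le q_0$, and let $n\ge k\ge1/q$. The ensemble of Section 3.2 with $r=2$ has at most $(2+Cq\log\frac1q)k$ rows. For each fixed $S$ of size $k$, it recovers all vectors supported in $S$ with probability tending to one as $k\to\infty$, uniformly in $n$. The probability is overwhelming if $n/k$ is bounded.*

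*Proof.* Take every $\Lambda_a=\{0\}$. The events (6) and (9) then do not depend on $x$, and their probabilities are controlled by (7) and Lemma 4. It remains to check (11) with $r=2$.

We always have $\varphi_c,\varphi_c'\le U_c$. In case (a) of Lemma 2, $\Delta_c\le qU_c$. In case (b), $\varphi_c'\le\eta^q|u_c|^q\le qU_c$ and $\Delta_c\le(1+q)U_c$. Both cases give (11). ∎

### 3.4 Upper-bounding the sectional threshold

We next show that no matrix attains the ideal value. The argument tilts a Gaussian vector of the kernel toward the support.

**Theorem 3** (Sectional threshold: converse). *Let $0<q\le1$ and $\delta=10^{-7}q^2$. Suppose that $k\ge k_0(q)$, $n\ge3k$ and $m\le(2+\delta)k$. For every $m\times n$ matrix, at least a fraction $\delta^2/4$ of the sets of size $k$ support a vector that is not recovered.*

*Proof.* Choose a uniformly random set $W$ of $M=\lceil(2+2\delta)k\rceil\le3k$ columns, and condition on it. The kernel of $A_W$ has dimension $d\ge\delta k\ge\delta M/3$.

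We put this kernel in Lewis position [16, 17]. Write it as $\{(\langle b_i,\zeta\rangle)_{i\in W}:\zeta\in\mathbb R^d\}$. Maximize $\det P$ over positive semidefinite $P$ with $\sum_i(b_i^TPb_i)^{q/2}\le d$. Set $\pi_i=(b_i^TPb_i)^{q/2}$, and let $f_i$ be the unit vector along $P^{1/2}b_i$ (arbitrary if $b_i=0$). The Lagrange condition gives
$$\sum_i\pi_if_if_i^T=I,\qquad\text{hence}\qquad\sum_i\pi_i=d,\quad\pi_i\le1.$$
After a change of variable, the kernel vectors have entries $w_i=\pi_i^{1/q}\langle f_i,\zeta\rangle$.

Form $S'\subset W$ by including each element independently with probability $p=1/(2+3\delta)$. Put $\xi_i=\mathbf 1_{i\in S'}-p$, and define
$$H=I+\frac1{10}\sum_j\xi_j\sqrt{\pi_j}\,f_jf_j^T,\qquad F_i=(1+\|Hf_i\|_2^2)^{q/2},\qquad X=\sum_i(2\mathbf 1_{i\in S'}-1)\pi_iF_i.$$
The average of $\|w_{S'}\|_q^q-\|w_{W\setminus S'}\|_q^q$ over $\zeta\sim N(0,I+H^2)$ is a positive multiple of $X$. So $X>0$ implies that $S'$ violates the condition in Theorem 1.

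Write $Hf_i=g_i+\frac1{10}\xi_i\sqrt{\pi_i}f_i$, where $g_i$ is independent of $\xi_i$. Both $\mathbb E\|g_i-f_i\|_2^2$ and $\mathbb E\|Hf_i-f_i\|_2^2$ are at most
$$\frac1{400}\sum_j\pi_j\langle f_i,f_j\rangle^2=\frac1{400}.$$
In particular $\mathbb EF_i^2\le3$, and hence $\mathbb EX^2\le3d^2$.

Consider $\psi(a)=(1+\|g_i+af_i\|_2^2)^{q/2}$ for $|a|\le\frac1{10}$. We always have $|\psi'|\le q$. With probability at least $63/64$ we have $\|g_i-f_i\|_2\le0.4$, and then $\psi'\ge2q/13$. Thus $\mathbb E\psi'(a)\ge q/8$. Integrating between the two possible values of $\frac1{10}\xi_i\sqrt{\pi_i}$ gives
$$\mathbb E\,\xi_iF_i\ge p(1-p)\frac{\sqrt{\pi_i}}{10}\cdot\frac q8\ge\frac{q\sqrt{\pi_i}}{400}.$$
Now $2\mathbf 1_{i\in S'}-1=2\xi_i-(1-2p)$ and $1-2p\le3\delta/2$. Also $\sum_i\pi_i^{3/2}\ge d\sqrt{d/M}$ by convexity. Therefore
$$\mathbb EX\ge d\Bigl(\frac q{200}\sqrt{\delta/3}-3\delta\Bigr)\ge\delta d.$$
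The Cauchy–Schwarz inequality yields $\mathbb P(X>0)\ge\delta^2/3$.

Finally, $|S'|\le k$ with probability tending to one. Given its size, $S'$ is a uniformly random set of columns, so it can then be extended to a uniformly random set of size $k$. Enlarging a set preserves a violation of the condition in Theorem 1. ∎

**Corollary 1.** *The bounds (4) hold for $0<q\le q_0$ and $0<\alpha\le\frac12$.*

*Proof.* Apply Theorems 2 and 3 with $k=\lfloor\beta n\rfloor$, adding zero rows to the construction if necessary. The condition $n\ge3k$ holds for $\beta$ near $\alpha/2$, and failure persists as $\beta$ increases. ∎

## 4 The strong threshold

No analogue of Theorem 2 exists for strong recovery. By [9, Lemma 2.4], if every $2s$-sparse vector is a minimizer in (2), then
$$m\ge\frac{qs}{\log9}\log\frac n{4s}.$$
Strong recovery also requires $\beta\le\alpha/2$. Hence the strong threshold of every ensemble satisfies
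$$\frac\alpha{\beta_{str}}\ge\frac{q\log(1/\alpha)}{2\log9}.$$

In [1], the sectional and strong bounds have the same limit as $q\to0$. Corollary 1 shows that, at any fixed $q\le q_0$, the best possible values of these two thresholds differ by an unbounded factor as $\alpha\to0$.

## 5 Lifting the weak threshold

### 5.1 Weak threshold preliminaries

The construction of Section 3 needs only a different choice of the sets $\Lambda_a$. The converse needs a new tool. It rests on the familiar fact that concave costs are minimized at basic solutions (see, e.g., [18]).

For $0<q<1$, put $\lambda=(1-q)2^{-q}$ and
$$g(t)=\begin{cases}q2^{1-q}t,&0\le t\le\frac12,\\ t^q-\lambda,&t\ge\frac12.\end{cases}$$
This function is concave and increasing. It satisfies $g(t)\le2qt$ and $t^q\le\lambda+g(t)$.

**Lemma 6.** *For every $m\times n$ matrix $A$ and every $p\in\mathbb R^n$, there is a $z$ with $Az=Ap$ and*
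$$\|z\|_q^q\le m\lambda+\sum_ig(|p_i|).$$

*Proof.* After changing the signs of columns, we may assume $p\ge0$. Then $p$ is a convex combination of vertices of $\{z\ge0:Az=Ap\}$ plus a nonnegative vector. So some vertex $z$ has $\sum_ig(z_i)\le\sum_ig(p_i)$. A vertex has at most $m$ nonzero entries. Apply $t^q\le\lambda+g(t)$ to those entries. ∎

The lemma separates the cost into two parts. The first depends only on $m$, and the second has order $q$ per bounded entry. A constant relative saving in the second part will give a converse that is linear in $q$.

### 5.2 Lower-bounding the weak threshold

In the sectional problem, an occupied root is charged for two coordinates. When $x$ is fixed, one of the two is always close to a thin set known in advance.

Fix $x$ and a set $S$ of size $k$ containing its support. Condition on the placement. For an occupied root cell $c$ with support element $i$, assign to its coordinates $u_c$ and $\eta u'_c$ the sets
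$$\{0,-x_i\}\qquad\text{and}\qquad\{\eta x_i(\tau_j-\tau_i):j\in c\},\tag{12}$$
respectively. Assign $\{0\}$ to all other coordinates.

**Lemma 7.** *If $n\le2^k$, this family is admissible.*

*Proof.* At most $2k$ sets are nontrivial, and they have at most $n+k$ nonzero points in total. The covering condition needs checking only for the second set in (12).

Put $\xi=\eta|x_i|/\sigma$, and let $d\ge0$ be the least integer with $\xi\rho^{d+1}\le2/\theta$. By (5), a column $j$ can give a point of the rescaled set in $[-2/\theta,2/\theta]$ only if it lies in the level-$d$ node containing $i$. That node has at most $b^4$ descendants at level $d+4$. Here levels beyond $h$ are read as leaves. Each such descendant gives points in an interval of length at most
$$\xi\rho^{d+4}\le2\rho^3/\theta\le\theta.\qquad∎$$

**Theorem 4** (Weak threshold: construction). *Fix $0<q\le q_0$, and let $1/q\le k\le n\le2^k$. The ensemble of Section 3.2 with $r=1$ has at most $(1+Cq\log\frac1q)k$ rows. It recovers each fixed $k$-sparse $x$ with probability tending to one as $k\to\infty$, uniformly in $n$ and $x$. The probability is overwhelming if $n/k$ is bounded.*

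*Proof.* The sets (12) do not depend on $G$. So by (7) and Lemmas 4, 5 and 7, it suffices to prove (11) with $r=1$.

In case (a) of Lemma 2, we have $\varphi_c\le U_c$ and $\Delta_c\le qU_c$. Moreover,
$$u_c'-x_i(\tau_{j^*}-\tau_i)=\Bigl(u_c-\sum_{j\ne j^*}z_j\Bigr)(\tau_{j^*}-\tau_i)+\sum_{j\ne j^*}(\tau_j-\tau_i)z_j .$$
By (12), this gives $\varphi_c'\le\eta^q(|u_c|^q+2R_c)\le qU_c+2qR_c$. The three bounds add up to (11).

In case (b), we have $\varphi_c'\le qU_c$ and $\Delta_c\le(1+q)U_c-Z_c^q$. By (12), also $\varphi_c\le|u_c+x_i|^q\le Z_c^q$. These again add up to (11). ∎

### 5.3 Upper-bounding the weak threshold

To defeat an arbitrary matrix, we enlarge the support slightly and compress the all-ones vector of the larger set. The resulting kernel vector does not depend on which part of that set was the true support.

**Theorem 5** (Weak threshold: converse). *Let $0<q<1$, $\kappa=(1-q)/9$ and $\varepsilon=q\kappa^3/2048$. Suppose that $k\ge64/\kappa^2$, $n\ge2k$ and $m\le(1+\varepsilon)k$. For every $m\times n$ matrix $A$ and a uniformly random set $S$ of size $k$,*
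$$\mathbb P\bigl(\mathbf 1_S\text{ is a minimizer in (2) for }x=\mathbf 1_S\bigr)\le e^{-\varepsilon^2k/8}.$$

*Proof.* Let $f(S)=\min\{\|z\|_q^q:Az=A\mathbf 1_S\}$. We first show that $\mathbb Ef(S)\le(1-\varepsilon)k$.

Put $M=k+\lceil\kappa^2k/64\rceil$ and $\zeta=(M-k)/k$. Then $\kappa^2/64\le\zeta\le\kappa^2/32$, and $M\le2k\le n$. Generate $S$ by choosing a uniformly random set $W$ of size $M$, and then a uniformly random subset of $W$ of size $k$.

Given $W$, choose a vertex $a$ of $\{a\in\mathbb R^W:a\ge0,\ A_Wa=A_W\mathbf 1\}$ that minimizes the sum of the entries. It satisfies
$$\sum_{i\in W}a_i\le M,\qquad\#\{i:a_i=0\}\ge M-m\ge\frac{\zeta k}2\ge\frac{\zeta M}4.\tag{13}$$
The vector $p=\mathbf 1_S+a-\mathbf 1_W$ has $Ap=A\mathbf 1_S$. It equals $a_i$ on $S$ and $a_i-1$ on $W\setminus S$. Since $a$ depends only on $W$, Lemma 6 gives
$$\mathbb E[f(S)\mid W]\le m\lambda+\frac kM\sum_{i\in W}\bigl(g(a_i)+\zeta g(|a_i-1|)\bigr).\tag{14}$$

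Let $\omega(u)=\min(|u|,u^2)$. On $[\frac12,\frac32]$ we have $-g''\ge4q\kappa$. Taylor's formula on this interval, and concavity outside it, give
$$g(1+u)\le g(1)+qu-q\kappa\,\omega(u)\qquad(u\ge-1).$$
Since $4\zeta\le\kappa$, we also have
$$\zeta g(|u|)\le2q\zeta|u|\le\frac{q\kappa}2\omega(u)+\frac{2q\zeta^2}\kappa .$$
Apply these with $u=a_i-1$. By (13), the average of $u$ over $W$ is nonpositive, and the average of $\omega(u)$ is at least $\zeta/4$. The average summand in (14) is therefore at most
$$g(1)-\frac{q\kappa\zeta}8+\frac{2q\zeta^2}\kappa\le g(1)-\frac{q\kappa\zeta}{16}\le1-\lambda-2\varepsilon .$$
Hence
$$\mathbb Ef(S)\le k+(m-k)\lambda-2\varepsilon k\le(1-\varepsilon)k.$$

Replacing one element of $S$ changes $f(S)$ by at most $2$. Reveal the elements one at a time and apply Azuma's inequality. This gives $\mathbb P(f(S)\ge k)\le e^{-\varepsilon^2k/8}$. The vector $\mathbf 1_S$ is a minimizer only if $f(S)=k$. ∎

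**Corollary 2.** *The bounds (3) hold for $0<q\le q_0$ and $0<\alpha\le\frac12$.*

*Proof.* Apply Theorems 4 and 5 with $k=\lfloor\beta n\rfloor$. The condition $n\le2^k$ holds for large $n$. The condition $n\ge2k$ holds for $\beta$ slightly above $\alpha/(1+\varepsilon)$, and failure persists as $\beta$ increases. ∎

### 5.4 Special case: Gaussian matrices

We finish by justifying the comparison made in Section 2. It is a form of the $\ell_q$ quotient property studied by Saab and Yılmaz [19].

Let $\alpha\le\frac14$ and $k\le m$, and give $A$ independent $N(0,1/m)$ entries. Put $y=A\mathbf 1_S$ and $\chi=c\sqrt{\log(1/\alpha)/m}$. With overwhelming probability, $\|y\|_2\le2\sqrt k$ and every column $A_j$ has norm at most $2$. By the $\ell_1$ quotient property [20, Chapter 11], with overwhelming probability we also have
$$\max_{j\notin S}|\langle A_j,v\rangle|\ge\chi\|v\|_2\qquad\text{for all }v\in\mathbb R^m.$$

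Start from the residual $v=y$. Repeatedly subtract $\pm\frac14\chi\|v\|_2A_j$, using a maximizing column and the matching sign. Each step multiplies $\|v\|_2^2$ by at most $1-\chi^2/4$. In the limit we obtain a representation of $y$ whose cost is at most
$$\frac{8(\chi\|y\|_2)^q}{q\chi^2}\le\frac{16}q(\chi^2k)^{q/2-1}\,k .$$
This is less than $k$ once $\chi^2k\ge C/q$. So the Gaussian weak and sectional thresholds are at most $C\alpha/(q\log(1/\alpha))$.

## 6 Conclusion

For small fixed $q$, the logarithmic loss in the Gaussian weak and sectional thresholds comes from the matrix. A suitable ensemble comes within a factor $1+O(q\log\frac1q)$ of the ideal thresholds at every undersampling ratio. Some loss is unavoidable for $\alpha\le\frac12$: at least order $q$ for the weak threshold and at least order $q^2$ for the sectional one.

We have not closed the factor $\log\frac1q$ in (3), or the larger gap in (4). The constant $q_0$ is very small, and we made no attempt to optimize it. Our matrices contain very close columns, and we claim no robustness to noise. Indeed, stable $\ell_1/\ell_1$ recovery with a constant factor requires order $k\log(n/k)$ rows, even for a single fixed vector [21].
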